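# Sum-of-Max Partition of a Ring under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sum-of-max partition problem, $n$ items with weights $w_i$ and parameters $s_i$ are cut into consecutive blocks of weight at most $w_0$, and each block is charged its largest $s_i$. Jin, Zhang and Zhang solved it in $O(n)$ time when the items form a sequence. We ask what happens when they form a ring.

We show that a ring can simulate an arbitrary directed graph. For polynomially bounded integer inputs and randomized algorithms, ring partition is solvable in truly subquadratic time if and only if the minimum cycle length of a digraph is computable in time truly subquadratic in the number of edges. This holds even for unit weights.

We also give an exact $2^{O(\kappa)}n$ time algorithm, where $\kappa=\lceil\sum_i w_i/w_0\rceil$, and a $(1+\varepsilon)$-approximation in $O((n/\varepsilon)\log^2 n)$ time. Under the $k$-Cycle Hypothesis, these bounds cannot be improved to $2^{o(\kappa)}n^{2-\delta}$ and $O(n/\varepsilon^{1-\delta})$, respectively, for any $\delta>0$.

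**Keywords:** Ring Partition, Sequence Partition, Minimum-Weight Cycle, Fine-Grained Equivalence, Merge Sequence.

## 1. Introduction

Jin, Zhang and Zhang [1] proved that sum-of-max partition takes linear time on a path and is NP-complete on a tree. This paper considers the graph obtained by joining the two ends of the path.

> **Ring partition.** Items $1,\dots,n$ are placed around a circle. Item $i$ has a weight $w_i\in[0,w_0]$ and a parameter $s_i\ge 0$. Cut the circle into blocks of consecutive items, each of total weight at most $w_0$. A block costs its largest $s_i$, and the total cost should be minimized.

Let $\mathrm{OPT}$ be the minimum cost and let $\kappa=\lceil\sum_{i=1}^n w_i/w_0\rceil$. For unit weights, $\kappa$ is the least possible number of blocks.

Opening the ring at every position and running the algorithm of [1] takes $O(n^2)$ time. A standard observation lowers this to $O(n^2/\kappa)$, and we know of no better bound in the literature. One might expect the different openings to share most of their work.

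Our main result identifies the obstacle. For polynomially bounded integers and randomized algorithms, ring partition is subquadratically equivalent to the minimum-weight cycle problem in sparse digraphs (Theorem 2). The equivalence uses no complexity hypothesis.

The reduction comes from a small example. Take unit weights, $w_0=6$, and the parameters
$$\dots,6,6,4,2,2,4,6,6,\dots$$
Every feasible block costs at least its length. Equality holds only for blocks of length $w_0$ and for the symmetric blocks $(2,2)$ and $(4,2,2,4)$. A block of the first kind preserves the position of a cut modulo $w_0$, and a block of the second kind reflects it. Thus a V-shaped notch acts as a *mirror*. We show that $O(\log m)$ mirrors simulate one step of a walk in any digraph with $m$ edges.

Our second result is a $2^{O(\kappa)}n$ time algorithm for arbitrary weights (Theorem 1). It is linear for fixed $\kappa$, where the previous bound was quadratic, and it takes $n^{1+o(1)}$ time for $\kappa=o(\log n)$. Under the $k$-Cycle Hypothesis this is the right threshold: for each $\delta>0$ there is a constant $C$ such that rings with $\kappa\le C\log n$ admit no $O(n^{2-\delta})$ time algorithm (Theorem 3).

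In addition, we give a $(1+\varepsilon)$-approximation that runs in $O((n/\varepsilon)\log^2n)$ time on every ring (Theorem 4). Under the same hypothesis, $O(n/\varepsilon^{1-\delta})$ time is impossible.

### 1.1. Motivations & Applications

A ring arises whenever the items have no natural first element. For example, the sections of a ring road may be divided among maintenance crews. Each crew has a limited workload and must be equipped for the most demanding section it serves. Likewise, a repeating daily timetable may be divided into shifts of limited length, each staffed for its peak demand.

The ring also answers a question about sequences. When jobs enter and leave a queue, one would like to update the optimal batching rather than recompute it. Corollary 1 shows that, under the $k$-Cycle Hypothesis, no method is polynomially faster than rerunning the algorithm of [1] after each change.

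### 1.2. Related work

Luo, Zhu and Jin [2] extended the sequence problem to chain partitions of a rooted tree and obtained $O(n\log n)$ time. We have not found a previous study of the ring.

Several one-dimensional problems stay easy on a circle. A cover of a circle by the fewest arcs can be found in $O(n\log n)$ time [3]. For costs satisfying the quadrangle inequality, optimal solutions from different starting points interleave, which is used to find extremal polygons [4]. Block maxima violate this inequality [1]. For arcs with arbitrary costs, Atallah, Chen and Lee [5] find a cheapest cover in $O(qn)$ time after sorting, where $q$ is the least number of arcs over a point. The $O(n^2/\kappa)$ bound uses the same idea. In our problem the costs of blocks cannot be chosen independently, and this is the difficulty that the mirrors overcome.

A minimum-weight cycle in a digraph with $v$ vertices and $m$ edges can be found in $O(vm)$ time [6], which is quadratic for sparse graphs. Agarwal and Ramachandran [7] identified this problem as a bottleneck for many others. Lincoln, Vassilevska Williams and Williams [8] derived its hardness from a hypothesis on weighted cliques, which Alman and Vassilevska Williams have since refuted [9]. Our conditional results use only the unweighted $k$-Cycle Hypothesis of Ancona et al. [10].

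The following tools are borrowed. Dynamic programming over a sequence of bounded-degree merges is due to Guillemot and Marx [11] and underlies twin-width [12], where a logarithmic threshold also appears for subdivided cliques [13]. We also use Beneš networks [14], sampling to hit long paths [15], and color-coding [16].

## 2. A linear time algorithm for rings with few blocks

Extend $w_i$ and $s_i$ periodically to all integer indices, while keeping the symbol $w_0$ for the capacity. *Position* $a$ lies between items $a$ and $a+1$. For $a<b$, the *block* $(a,b]$ consists of items $a+1,\dots,b$. Its cost $S(a,b]$ is its largest $s_i$, and it is *feasible* if its weight is at most $w_0$.

Let $F(a,b)$ be the minimum cost of a partition of $(a,b]$ into feasible blocks, with $F(a,a)=0$. Then
$$\mathrm{OPT}=\min_x F(x,x+n).$$
By [1], each value $F(x,x+n)$, and a partition attaining it, can be computed in $O(n)$ time.

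If $\kappa\le1$, a single block is optimal, so assume $\kappa\ge2$. Let $r(a)$ be the largest $b$ with $(a,b]$ feasible, and let $\ell(b)$ be the smallest $a$ with $(a,b]$ feasible. Both functions are nondecreasing, and $a<r(a)<a+n$.

### 2.1. An $O(n^2/\kappa)$ time algorithm using few openings

**Lemma 1.**

1. *If some feasible blocks cover $(a,b]$, their total cost is at least $F(a,b)$. In particular, $F(a,b)$ is nondecreasing in $b$.*
2. *$F(x,x+n)\le2\,\mathrm{OPT}$ for every $x$.*
3. *Some optimal partition of the ring has fewer than $2\kappa$ blocks.*
4. *In $O(n)$ time we can find a set $Z$ of at most $2n/\kappa$ positions that contains a cut of every feasible partition.*

*Proof.* (1) A sub-block of a feasible block is feasible and costs no more, so a cover can be trimmed to a partition.

(2) Adding a cut at $x$ to an optimal partition splits at most one block.

(3) Take an optimal partition with the fewest blocks, say $j\ge 2$. Two neighboring blocks weigh more than $w_0$ together, since otherwise they could be joined at no extra cost. Summing around the ring gives $jw_0<2\kappa w_0$.

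(4) Let $g_0=0$ and $g_{i+1}=r(g_i)$. The block $(0,g_{\kappa-1}]$ weighs at most $(\kappa-1)w_0$, so $g_{\kappa-1}<n$. Hence some set $Z=\{g_i+1,\dots,g_{i+1}\}$ has at most $n/(\kappa-1)\le 2n/\kappa$ elements. In any feasible partition, the block containing item $g_i+1$ ends in $Z$. ∎

Opening the ring at each position of $Z$ solves the problem in $O(n^2/\kappa)$ time.

### 2.2. A $2^{O(\kappa)}n$ time algorithm using merges

The plan is to keep only $O(n)$ blocks, arranged in four simple families, and then to combine them by a sequence of local steps.

#### 2.2.1. Reduce the blocks to four families

Rotate the ring so that $s_n$ is the largest parameter. For $1\le i<n$, the *range* of item $i$ is the longest block inside $(0,n-1]$ that contains $i$ and has cost $s_i$.

**Definition 1.** A *link* has a tail and a head in $\{0,\dots,n-1\}$, and a cost. The *ordinary* links are the following blocks $(a,b]$, each with tail $a$, head $b$ and cost $S(a,b]$:

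- *forward links*: $(a,\min(r(a),n-1)]$ for $0\le a<n-1$;
- *backward links*: $(\max(\ell(b),0),b]$ for $0<b\le n-1$;
- *range links*: the distinct feasible ranges.

For each $a\le n-1$ with $r(a)\ge n$, there is also a *return link* with tail $a$, head $r(a)-n$ and cost $s_n$.

There are at most $4n$ links. They and their costs can be computed in $O(n)$ time with a monotonic queue and a monotonic stack.

**Lemma 2.** *Every feasible block inside $(0,n-1]$ is contained in an ordinary link of the same cost.*

*Proof.* Enlarge the block to an inclusion-maximal feasible block $(a,b]\subseteq(0,n-1]$ of the same cost. It lies in the range $(a',b']$ of an item attaining that cost. If $b<b'$, then $(a,b+1]$ has the same cost and must be infeasible, so $(a,b]$ is a forward link. Symmetrically, if $a>a'$, it is a backward link. Otherwise it is a range link. ∎

**Definition 2.** A *tour* is a cyclic sequence of links $e_1,\dots,e_j$, exactly one of which is a return link, such that $\mathrm{tail}(e_{i+1})\le\mathrm{head}(e_i)$ for all $i$ modulo $j$. Its cost is the sum of the costs of its links.

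**Lemma 3.** *Every tour costs at least $\mathrm{OPT}$, and some tour with fewer than $2\kappa$ links costs exactly $\mathrm{OPT}$.*

*Proof.* Let $e_1$ be the return link of a tour, with tail $a$ and head $x=r(a)-n<a$. Consider an item $t\in(x,a]$. Since $\mathrm{head}(e_j)\ge a$, there is a first $i\ge2$ with $\mathrm{head}(e_i)\ge t$. Then $\mathrm{tail}(e_i)\le\mathrm{head}(e_{i-1})<t$, so $e_i$ contains $t$. Thus the ordinary links cover $(x,a]$. The block $(a,x+n]$ is feasible and costs $s_n$. By Lemma 1(1), the tour costs at least $F(x,x+n)\ge\mathrm{OPT}$.

Conversely, take an optimal partition with cuts $0\le x_1<\dots<x_j\le n-1$, where $j<2\kappa$. Replace each block $(x_i,x_{i+1}]$ by the link given by Lemma 2. Replace $(x_j,x_1+n]$, which costs $s_n$, by the return link with tail $x_j$, whose head is at least $x_1$. The result is a tour of the same cost. ∎

#### 2.2.2. Merge the ends of the links

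Regard the tails and heads of all links as distinct objects, called *ends*. Sort them by position, with tails before heads at equal positions. Then $\mathrm{tail}(e')\le\mathrm{head}(e)$ holds exactly when the tail of $e'$ precedes the head of $e$. Break the remaining ties so that:

- within each of the forward, backward and return families, the tails and the heads appear in the same order;
- no two range links $e,e'$ appear in the order $\mathrm{tail}(e),\mathrm{tail}(e'),\mathrm{head}(e),\mathrm{head}(e')$.

The first requirement can be met because $r$ and $\ell$ are nondecreasing. For the second, suppose the ranges of $i$ and $i'$ overlap or touch, with $s_i\le s_{i'}$. Their union is a block of cost $s_{i'}$, so the first range lies inside the second. It therefore suffices, in a tie, to put the tail of the longer range first and its head last. Radix sort produces the order in $O(n)$ time.

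**Definition 3.** A *grouping* divides the sorted list of ends into contiguous *groups*. Its digraph has an edge $(U,V)$, possibly a loop, if some link has its tail in $U$ and its head in $V$. The *degree* of a group is its in-degree plus its out-degree.

**Lemma 4.** *Starting from singletons, we can merge neighboring groups one pair at a time until one group remains, keeping all degrees at most $72$. This takes $O(n)$ time.*

*Proof.* Consider any grouping, with groups numbered $1,\dots,q$, where $q\ge2$. The edges $(i,j)$ produced by forward links are totally ordered coordinatewise. Their sums $i+j$ are therefore distinct, and there are fewer than $2q$ of them. The same holds for backward links and for return links.

Range links produce edges $(i,j)$ with $i\le j$, no two of which satisfy $i<i'<j<j'$. Apart from at most $q$ loops, they form an outerplanar graph, so there are at most $3q$ of them.

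The degrees thus sum to at most $18q$. Over the $q-1$ neighboring pairs, the degree sums add up to at most $36q\le72(q-1)$. So some neighboring pair has degree sum at most $72$, and we merge it. The new group has degree at most $72$, and no other degree increases.

A merge changes only $O(1)$ edges and degrees. Hence the digraph and the list of eligible pairs can be updated in $O(1)$ time. ∎

#### 2.2.3. Compute the cheapest tour

**Theorem 1.** *Ring partition can be solved in $2^{O(\kappa)}n$ time.*

*Proof.* Let $p=2\kappa$ and follow the merges of Lemma 4. For consecutive links $e_i,e_{i+1}$, their *junction* is the pair formed by the head of $e_i$ and the tail of $e_{i+1}$. A junction is *internal* if that tail precedes that head and both lie in one group.

A *chain* of type $\tau=(j,z)$, where $1\le j\le p$ and $z\in\{0,1\}$, is a sequence of $j$ links, $z$ of them return links, whose $j-1$ junctions are internal. Let $T_\tau(U,V)$ be the least cost of a chain of type $\tau$ whose first tail is in $U$ and whose last head is in $V$. Initially the chains are the single links.

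If $T_\tau(U,V)$ is finite, the digraph has a walk of at most $p$ edges from $U$ to $V$. So each group occurs in only $2^{O(p)}$ finite entries. We store these entries in lists attached to their groups.

Suppose $X$ and $Y$ are merged, with $X$ before $Y$. The junctions that become internal are exactly those with the head in $Y$ and the tail in $X$. Let $T'$ be the table that allows these junctions but is still indexed by the old groups. Splitting a chain at its last new junction gives
$$T'_\tau(U,V)=\min\Big\{T_\tau(U,V),\ \min_{\tau_1+\tau_2=\tau}\big(T'_{\tau_1}(U,Y)+T_{\tau_2}(X,V)\big)\Big\}.\tag{1}$$
We evaluate (1) in increasing order of $j$ and record the value $\min_jT'_{(j,1)}(X,Y)$. We then identify $X$ with $Y$ in the table by taking minima.

An entry can change only if both its groups are within $p$ edges of the merged group. So each merge takes $2^{O(p)}$ time, and there are $O(n)$ merges.

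Every finite recorded value is the cost of a tour, because a tail in $X$ precedes a head in $Y$. Conversely, take a tour with $j\le p$ links. Initially none of its $j$ junctions is internal, and at the end all are. Consider the first merge after which all are internal, and cut the tour at a junction that is new at this merge. The result is a chain counted in $T'_{(j,1)}(X,Y)$.

By Lemma 3, the least recorded value is $\mathrm{OPT}$. To recover a partition, store with each entry the return link of its chain, if there is one. The head $x$ of the winning return link satisfies $F(x,x+n)=\mathrm{OPT}$ by the proof of Lemma 3, so we open the ring at $x$. ∎

## 3. Ring partition and minimum-weight cycles

In this section, algorithms run on a word RAM, may be randomized with bounded error, and need only return the optimal value. Graphs have no isolated vertices. A problem is *truly subquadratic* if, for every constant $c$, there is a $\delta>0$ such that instances of size $\nu$ whose numbers are integers in $[0,\nu^c]$ can be solved in $O(\nu^{2-\delta})$ time. The size is the number of items or of edges.

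**Problem 1 (Minimum-weight cycle).** Given a digraph with $m$ edges of nonnegative length, find the least length of a directed cycle.

**Theorem 2.** *Either all of the following problems are truly subquadratic, or none is:*

- *(a) ring partition;*
- *(b) ring partition with unit weights;*
- *(c) Problem 1.*

The *$k$-Cycle Hypothesis* [10] asserts that for every $\delta>0$ there is a $k$ such that no $O(m^{2-\delta})$ time algorithm decides whether a digraph with $m$ edges has a simple cycle with exactly $k$ edges.

**Theorem 3.** *Assume the $k$-Cycle Hypothesis. For every $\delta>0$ there is a constant $C$ such that no $O(n^{2-\delta})$ time algorithm distinguishes $\mathrm{OPT}=n$ from $\mathrm{OPT}\ge n+1$ on rings with unit weights, integers $1\le s_i\le w_0\le n$, and $\kappa\le C\log n$.*

### 3.1. Simulate a digraph by mirrors

**Definition 4.** A *network* of width $N$ and even depth $J\ge2$ has vertices $(j,u)$ for $0\le j\le J$ and $0\le u<N$. Each edge goes from some $(j,u)$ to some $(j+1,v)$ and has a nonnegative integer length. There are no parallel edges. The *class* of such an edge is the pair $(j,v-u)$. The *value* of the network is the minimum over $u$ of the distance from $(0,u)$ to $(J,u)$, possibly infinite.

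The next lemma uses one mirror for each class.

**Lemma 5.** *Given a network with $D$ classes and an integer $B\ge1$, we can build in $O(n)$ time a ring with unit weights,*
$$w_0=(J+1)N,\qquad n=(2D+2)w_0+JN,$$
*and integers $1\le s_i\le Bw_0$, such that*
$$\min(\mathrm{OPT}-Bn,\ B)=\min(\text{value of the network},\ B).\tag{2}$$

*Proof.* **Labels.** Give vertex $(j,u)$ the label $jN+u$ if $j$ is even, and $jN+N-1-u$ if $j$ is odd. The labels are $0,\dots,w_0-1$, and they increase along edges.

The two labels of an edge from $(j,u)$ to $(j+1,v)$ add up to
$$(2j+2)N-1-(-1)^j(v-u),$$
which depends only on its class. Number the classes $t=1,\dots,D$ in nondecreasing order of $j$. Let $\sigma_t\in(0,2w_0)$ be the label sum of class $t$.

**Parameters.** Define
$$c_t=2tw_0+\sigma_t/2,\qquad \beta_t(i)=2\max\big(|i-1-c_t|,\ |i-c_t|\big).$$
Each $\beta_t(i)$ is a positive integer. *Mirror* $t$ consists of the items $i$ with $\beta_t(i)<w_0$. The other items of the ring are *flat*.

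View item $i$ as the segment $[i-1,i]$. Mirror $t$ lies in the open interval of length $w_0$ centered at $c_t$, so it has fewer than $w_0$ items. Since $c_{t+1}-c_t>w_0$, different mirrors are separated by flat items. All mirrors lie between positions $w_0$ and $n$. Hence no periodic copy of a mirror meets $(0,n+w_0]$.

Set $s_i=Bw_0$ for flat items. For item $i$ in mirror $t$, set $s_i=B\beta_t(i)+\pi_i$, where
$$\pi_i=\begin{cases}0&\text{if } i-1\ge c_t,\\ \min(\mathrm{length}(e),B)&\text{if } i-1<c_t\text{ and an edge $e$ of class $t$ leaves label } i-1-2tw_0,\\ B&\text{otherwise.}\end{cases}$$
At most one edge of a given class leaves a given label, so $\pi_i$ is well defined. Also $1\le s_i\le Bw_0$.

**Blocks.** The *excess* of $(a,b]$ is $S(a,b]-B(b-a)$. A partition of the ring costs $Bn$ plus its total excess. We claim that the feasible blocks inside $(0,n+w_0]$ are of three kinds:

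1. A block of length $w_0$ has excess $0$.
2. For an edge $e$ of class $t$ from label $x$ to label $y$, the block $(2tw_0+x,\ 2tw_0+y]$ has excess $\min(\mathrm{length}(e),B)$.
3. Every other feasible block has excess at least $B$.

A block containing a flat item costs $Bw_0$. Its excess is $0$ if its length is $w_0$, and at least $B$ otherwise. Any other block lies in a single mirror $t$, has length less than $w_0$, and satisfies
$$\max_{a<i\le b}\beta_t(i)=2\max(|a-c_t|,|b-c_t|)=(b-a)+|a+b-2c_t|.$$
Since $2c_t$ is an integer, its excess is at least $B$ unless $a+b=2c_t$.

Suppose $a+b=2c_t$. Items $a+1$ and $b$ have $\beta_t=b-a$, and the items between them have $\beta_t\le b-a-2$. Moreover, $\pi_b=0$ unless $b=a+1$. So the excess is exactly $\pi_{a+1}$. A block of kind 2 is symmetric about $c_t$ and shorter than $w_0$, so it lies in mirror $t$ and has the stated excess. Every other symmetric block in the mirror has $\pi_{a+1}=B$. This proves the claim.

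**From paths to partitions.** A path from $(0,u)$ to $(J,u)$ uses classes in increasing order. Start at position $u$. For each edge of the path, advance by blocks of length $w_0$ to the start of its block of kind 2, and take that block. After the last edge, the position is congruent to $JN+u$ modulo $w_0$. Blocks of length $w_0$ then lead to position $u+n$. The total excess is at most the length of the path.

**From partitions to paths.** Take a partition with total excess less than $B$. It has a cut $x$ with $0\le x<w_0$, and all its blocks from $x$ to $x+n$ are of kinds 1 and 2. Follow the cut positions modulo $w_0$. A block of kind 1 keeps the residue, and a block of kind 2 moves it along an edge. We obtain a path from label $x$ to label $(x+JN)\bmod w_0$ whose length is the total excess.

If $x\ge N$, the last label is $x-N<x$, which is impossible. Hence $x<N$, and since $J$ is even, the path leads from $(0,x)$ to $(J,x)$. The two directions together give (2). ∎

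An arbitrary graph may need many classes, so we first route its edges through a permutation network. We use the following classical result [14].

**Fact 1.** *Let $N=2^d$. Every permutation of $\{0,\dots,N-1\}$ can be written, in $O(Nd)$ time, as $\varphi_{2d-1}\circ\dots\circ\varphi_1$, where each $\varphi_i$ is a permutation that preserves all binary digits except possibly one, whose place depends only on $i$.*

Let $\gamma_k(G)$ be the least length of a closed walk with exactly $k$ edges in a digraph $G$, or $\infty$ if there is none.

**Lemma 6.** *Given a digraph $G$ with $m\ge2$ edges of nonnegative integer length, and integers $k,B\ge1$, we can build in $O(n)$ time a ring with unit weights such that*
$$m\le n=O(k^2m\log^2m),\qquad \kappa=O(k\log m),\qquad w_0\le n,$$
*the $s_i$ are integers in $[1,Bw_0]$, and $\min(\mathrm{OPT}-Bn,B)=\min(\gamma_k(G),B)$.*

*Proof.* Let $N=2^d$ be the least power of two with $N\ge2m$. Give each edge $e$ a *slot* $\mathrm{out}(e)$ at its source and a slot $\mathrm{in}(e)$ at its target. Number the slots by distinct integers in $[0,N)$ so that the slots at each vertex are consecutive. We build two pieces of network.

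The *mixing piece* has steps $i=0,\dots,d-1$. Step $i$ has an edge of length $0$ from $u$ to $v$ whenever $u,v$ are slots at the same vertex and $v-u\in\{0,\pm2^i\}$. This piece connects $u$ to $v$ if and only if they are slots at the same vertex. For the "if" direction, move from $u$ toward $v$ according to the binary expansion of $|v-u|$.

The *routing piece* has $2d-1$ steps. Apply Fact 1 to the permutation that exchanges $\mathrm{out}(e)$ and $\mathrm{in}(e)$ for every $e$. For each $e$, include the trajectory of $\mathrm{out}(e)$ under $\varphi_1,\varphi_2,\dots$ as a path. Its first edge has the length of $e$, and its other edges have length $0$. These paths are vertex-disjoint because the $\varphi_i$ are permutations.

Concatenate $k$ copies of the mixing piece followed by the routing piece. If the depth is odd, add one step with edges $u\to u$ of length $0$.

A path from $(0,u)$ to $(J,u)$ spells a closed walk of $G$ with $k$ edges and the same length. Conversely, a closed walk $e_1,\dots,e_k$ gives such a path with $u=\mathrm{in}(e_k)$. So the value of the network is $\gamma_k(G)$. Each step has at most three classes, so $D\le3J=O(k\log m)$. Now apply Lemma 5, noting that $\kappa=2D+3$. ∎

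### 3.2. A proof of the equivalence

*Proof of Theorem 2.* An algorithm for (a) is one for (b).

**From (b) to (c).** Let $G$ have edge lengths at most $\Lambda\le m^c$. Suppose unit-weight rings with numbers at most $n^{c+3}$ can be solved in $O(n^{2-\delta})$ time, where $0<\delta<1$. Set $h=\lceil m^{\delta/6}\rceil$ and $B=h\Lambda+1$. Below, $\tilde O$ hides powers of $\log m$.

For $k\le h$, a finite $\gamma_k(G)$ is less than $B$. So Lemma 6 lets us compute $\gamma_1(G),\dots,\gamma_h(G)$. We repeat each call $O(\log m)$ times to make errors unlikely. This takes
$$\tilde O\big(h\,(h^2m)^{2-\delta}\big)\le\tilde O(h^5m^{2-\delta})=\tilde O(m^{2-\delta/6})$$
time.

Next, sample $\Theta((m/h)\log m)$ vertices and find a shortest cycle through each by Dijkstra's algorithm. This also takes $\tilde O(m^{2-\delta/6})$ time. Return the least value found in either phase.

Every finite value found is the length of a closed walk, so none is too small. A fixed minimum cycle either has at most $h$ edges or, with high probability, contains a sampled vertex. In both cases its length is found.

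**From (c) to (a).** Compute the links of Definition 1, and define *moves* on the positions $0,\dots,n-1$. A link $e$ allows a move from $y$ to $\mathrm{head}(e)$, at the cost of $e$, in these cases:

- $e$ is ordinary and $\mathrm{tail}(e)\le y<\mathrm{head}(e)$;
- $e$ is a return link and $y\ge\mathrm{tail}(e)$.

In the first case $(y,\mathrm{head}(e)]$ is a feasible block, and in the second case $(y,\mathrm{head}(e)+n]$ is. The block costs no more than the move. So a closed sequence of moves starting at $y$ unrolls to a partition of $(y,y+tn]$ for some $t\ge1$. By Lemma 1(1), it costs at least $\mathrm{OPT}$.

Conversely, take an optimal tour $e_1,\dots,e_j$ with return link $e_1$, and start at $\mathrm{head}(e_1)$. Use $e_2,\dots,e_j$ in turn, skipping any link whose head is not beyond the current position. After $e_i$ is considered, the position is at least $\mathrm{head}(e_i)$, hence at least the tail of the next link. So all these moves are allowed, and $e_1$ closes the sequence. The cheapest closed sequence therefore costs exactly $\mathrm{OPT}$.

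To represent the moves sparsely, build a balanced binary tree whose leaves are the positions. Direct its edges toward the root and give them length $0$. The positions from which $e$ may be used form an interval, which is the union of the leaf sets of $O(\log n)$ tree nodes. Add an edge with the cost of $e$ from each of these nodes to the leaf $\mathrm{head}(e)$.

Closed walks in this digraph correspond to closed sequences of moves. It has $O(n\log n)$ edges, and its minimum cycle length is $\mathrm{OPT}$. ∎

### 3.3. A proof of the lower bound

*Proof of Theorem 3.* Take the $k$ that the hypothesis provides for $\delta/2$. Given a digraph, color its vertices at random with residues modulo $k$, and keep only the edges along which the color increases by one [16]. In the remaining graph, every closed walk with $k$ edges is a simple cycle. A given $k$-cycle survives with probability at least $k^{-k}$.

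Apply Lemma 6 with all lengths $0$ and $B=1$. The ring has $n=O(m\log^2m)$ items and $\kappa\le C\log n$, where $C$ depends only on $k$. Its optimum is $n$ if a $k$-cycle survived, and at least $n+1$ otherwise. With a constant number of repetitions, an $O(n^{2-\delta})$ time algorithm would detect $k$-cycles in $O(m^{2-\delta/2})$ time. ∎

**Corollary 1.** *Assume the $k$-Cycle Hypothesis and let $0<\delta<1$. Even for unit weights, there is no*

1. *exact algorithm for ring partition with running time $2^{o(\kappa)}n^{2-\delta}$;*
2. *$(1+\varepsilon)$-approximation scheme for it with running time $O((n+1/\varepsilon)^{2-\delta})$, and hence none with running time $O(n/\varepsilon^{1-\delta})$;*
3. *data structure for a sequence that, after $O(n^{2-\delta})$ preprocessing time, returns any $F(a,b)$ in $O(n^{1-\delta})$ time;*
4. *data structure that maintains the optimal cost of a queue of at most $n$ items, under insertions at the back and deletions at the front, in $O(n^{1-\delta})$ amortized time.*

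*Proof.* For (1), apply Theorem 3 with $\delta/2$ and note that $2^{o(C\log n)}=n^{o(1)}$. For (2), take $\varepsilon=1/(2n)$. For (3) and (4), write the ring twice in a row. The values $F(x,x+n)$ for $0\le x<n$ are then obtained by $n$ queries, or by at most $3n$ queue operations. ∎

## 4. An approximation scheme for arbitrary rings

After rounding, the table of the sequence dynamic program has few distinct values. The next lemma jumps from one value to the next, using a stack like that of the s-maximal options in [1].

**Lemma 7.** *Suppose all $s_i$ are positive integers. After $O(n\log n)$ preprocessing time, $F(x,x+n)$ can be computed for any $x$ in $O(F(x,x+n)\log^2n)$ time.*

*Proof.* Build prefix sums and a range-maximum table on two copies of the ring. The weight and cost of a block are then available in $O(1)$ time.

Write $f(b)=F(x,b)$ for $x\le b\le x+n$. This function is integer-valued and nondecreasing. Call $a<x+n$ a *step* if $f(a+1)>f(a)$. The position $x$ is a step, and there are at most $f(x+n)$ steps. For $b>x$ we have
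$$f(b)=\min\{f(a)+S(a,b]\ :\ a<b\text{ is a step and }(a,b]\text{ is feasible}\}.\tag{3}$$
Indeed, let $(a,b]$ be the last block of an optimal partition, so that $f(a)<f(b)$. The last position $a'$ with $f(a')=f(a)$ is a step in $[a,b)$, and replacing $a$ by $a'$ costs nothing.

Suppose the first steps $a_0=x<a_1<\dots<a_j$ and their values are known. Let $a_{j+1}$ be the next step, or $x+n$ if there is none. For $b>a_j$, let $g(b)$ be the minimum in (3) restricted to $a_0,\dots,a_j$, or $\infty$ if none of them is feasible.

The function $g$ is nondecreasing, and $g\ge f$. On $(a_j,a_{j+1}]$, the two functions are equal and constant. Therefore $a_{j+1}$ is the largest $b\le x+n$ with $g(b)=g(a_j+1)$. Binary search finds it, and its value, with $O(\log n)$ evaluations of $g$.

It remains to evaluate $g$ in $O(\log n)$ time. Let $\mu_i=S(a_i,a_j]$ for $i<j$, and $\mu_j=0$. These numbers are nonincreasing in $i$. Store $v_i=f(a_i)+\mu_i$ in a balanced tree that supports appending, range addition and range minimum.

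Given $b$, use binary search to find the first $i_0$ with $(a_{i_0},b]$ feasible. If there is none, $g(b)=\infty$. Otherwise find the first $i_1\ge i_0$ with $\mu_{i_1}\le S(a_j,b]$. Since $S(a_i,b]=\max(\mu_i,S(a_j,b])$ and $f(a_i)$ increases with $i$,
$$g(b)=\min\Big(\min_{i_0\le i<i_1}v_i,\ \ f(a_{i_1})+S(a_j,b]\Big).$$

When $a_{j+1}$ is appended, each $\mu_i$ becomes $\max(\mu_i,S(a_j,a_{j+1}])$. Keep the runs of equal $\mu_i$ on a stack. Each affected run needs one range addition, after which the affected runs become one run. So each step needs $O(1)$ amortized tree operations. ∎

**Theorem 4.** *For $0<\varepsilon\le1$, a feasible partition of the ring with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $O((n/\varepsilon)\log^2n)$ time.*

*Proof.* Compute $\Phi=F(0,n)$. By Lemma 1(2), $\mathrm{OPT}\le\Phi\le2\,\mathrm{OPT}$. If $\Phi=0$ we are done. Otherwise set
$$\eta=\frac{\varepsilon\Phi}{4\kappa},\qquad s'_i=\lfloor s_i/\eta\rfloor+1,$$
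and use primes for the ring with parameters $s'_i$. By Lemma 1(3),
$$\mathrm{OPT}'\le\mathrm{OPT}/\eta+2\kappa\le6\kappa/\varepsilon.$$
Hence $F'(x,x+n)\le12\kappa/\varepsilon$ for every $x$.

Apply Lemma 7 to the at most $2n/\kappa$ positions of Lemma 1(4). This takes $O((n/\varepsilon)\log^2n)$ time. Open the ring at the best of them and compute an optimal partition for $s'$. Since $s_i\le\eta s'_i$, its true cost is at most
$$\eta\,\mathrm{OPT}'\le\mathrm{OPT}+2\kappa\eta=\mathrm{OPT}+\varepsilon\Phi/2\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

## 5. Summary

Closing the sequence into a ring turns a linear time problem into one that is subquadratically equivalent to minimum-weight cycle in sparse digraphs, for polynomially bounded integers and randomized algorithms. The cause is that V-shaped notches reflect the positions of cuts, and logarithmically many reflections can route any permutation. The ring remains solvable in linear time for fixed $\kappa$, and it can be approximated in near-linear time for fixed $\varepsilon$. Under the $k$-Cycle Hypothesis, the exact problem changes from almost linear to almost quadratic at $\kappa=\Theta(\log n)$.

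Three questions remain open. The base of the exponential in Theorem 1 is very large, and a small base would make the algorithm practical. We have not shown that $O(n^2/\kappa)$ is optimal when $\kappa$ is a power of $n$. Finally, Corollary 1 does not exclude an approximation scheme with running time close to $n+1/\varepsilon^2$.
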